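\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
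\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Pricing Bermudan options on many assets with shallow trees:\\ dimension-free rates and a sharp $\log\log d$ barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Longstaff--Schwartz (LS) algorithm can be run with regression trees or random forests in place of polynomials. The known convergence proof needs each of the $d$ coordinates to be cut many times, yet depths of 5 to 8 are reported to be enough for 40 assets. We bound the pricing error of the trained algorithm in terms of the depth $p$, for a number of paths that is exponential in $p$ but only logarithmic in $d$. Suppose that a fixed fraction of the cuts is drawn at random. For basket options, the error is then $O(p^{-1/2})$, whatever the dimension and the dependence between the noises driving the assets. In the Black--Scholes model, for a class of payoffs containing the call on the maximum, it is $O(p^{-c/\log\log d})$ for every nonsingular correlation matrix, and $O(p^{-c})$ for factor or totally positive correlations. For monotone payoffs and totally positive correlations, a dimension-free bound also holds for unmodified CART trees and Breiman forests. The exponent $1/2$ and the order $1/\log\log d$ are optimal among all trees.
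\end{abstract}

{\bf keywords}: Regression trees, Random forests, Bermudan options, Curse of dimensionality, Hypercontractivity

\section{Introduction}

The holder of a Bermudan option may exercise it at one of finitely many dates. Its price solves a backward recursion in which the payoff is compared with a conditional expectation, the continuation value. Regression methods estimate this function from simulated paths, see \citep{carriere}, \citep{tvr} and \citep{ls}. The convergence of the LS algorithm was proved in \citep{clp}. Error bounds were given in \citep{egloff} and \citep{zanger} for exact empirical risk minimizers. They contain an approximation term which, for the usual smoothness classes, deteriorates quickly with the number $d$ of assets. \citet{gonon} shows that neural networks of polynomial size can represent the continuation values, but does not address their training. Dimension-free guarantees are also available by nested simulation, without any regression, see \citep{goldberg}.

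\citet{ehl} proposed to fit the continuation values with regression trees or random forests. Their trees pick a direction at random and cut it either at the midpoint or at the best threshold. They prove convergence when first the number $M$ of paths and then the depth $p$ go to infinity, and they leave the joint limit open. Their argument rests on the diameters of the cells going to zero, which requires $p\gg d$, hence far more than $2^d$ leaves. In their experiments, however, the prices of options on 40 assets stabilize at depths 5 to 8. The call on the maximum of 50 assets is harder, and they suggest that forests may help against the curse of dimensionality. Trees also perform well in the high-dimensional experiments of \citep{ciocan}, where they represent the policy directly.

In this paper, we determine to what extent trees escape the dimension. We study the trained algorithm, for trees and forests, with the same paths used at all dates. Suppose that a fixed fraction of the cuts is random; for instance, replace the midpoints of \citep{ehl} by random thresholds. Once $M$ exceeds a multiple of $p^22^p\log(2dM)$, the pricing error is at most $Cp^{-\gamma}$, where $C$ and $c$ do not depend on $d$ and
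\[
\gamma=\begin{cases}
1/2 & \text{for baskets, with any dependence between the driving noises,}\\
c & \text{in the Black--Scholes model with factor or totally positive correlations,}\\
c/\log\log(16d) & \text{in the Black--Scholes model with arbitrary correlations.}
\end{cases}
\]
This is Theorem~\ref{thm:main}. The last two lines cover all the usual calls and puts on averages, maxima and minima, and need neither monotonicity nor convexity. The random directions are uniform for symmetric contracts, and follow the average deltas of the payoff in general. Theorem~\ref{thm:greedy} shows that random cuts are unnecessary for monotone payoffs and totally positive correlations. It applies to CART, to Breiman's forests and, for symmetric contracts, to the trees of \citep{ehl} as they stand. Finally, Theorems~\ref{thm:lb1} and~\ref{thm:lb2} show that no tree can improve the first line or the order of the third. Thus, for a given accuracy, the depth can be independent of $d$ for baskets, while for a call on the maximum it is polylogarithmic in $d$ in the worst case. The rates are only logarithmic in $M$, and Theorem~\ref{thm:lb1} shows that a single tree cannot do better uniformly in $d$.

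Our hypotheses bear on the model and the payoff, and not on the continuation values. These are neither additive nor sparse, and the covariates are strongly dependent. This puts them outside the existing theory of greedy trees, which treats additive models \citep{sbv,kt}, monotone Boolean functions under product measures \citep{blt}, or functions assumed to satisfy an impurity decrease condition \citep{chi}. The closest approximation result is due to \citet{austin}, following \citep{friedgut}: under a product measure, a Lipschitz function for the supremum norm is close to a function of boundedly many coordinates. Proposition~\ref{prop:gauss} is a counterpart for correlated Gaussian vectors, where Theorem~\ref{thm:lb2} shows that boundedly many coordinates may not suffice. Suprema of Gaussian processes are sparsified in \citep{dnos} and \citep{nadimpalli}. There the error is relative to the expected supremum, which can be of order $\sqrt{\log d}$, whereas a price requires absolute accuracy on the log-prices.

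We borrow several ideas. That conditioning on a few random coordinates removes most correlations is the pinning lemma of \citep{montanari} and \citep{rt}. Its version with a Gaussian observation is in \citep{eldan} and \citep{eam}. The recursion that gives the rate $1/p$ is the one of \citep{kt}. Hypercontractivity is applied to derivatives as in \citep{austin}, and the comparison of covariances in Section~\ref{sec:greedy} goes back to \citep{newman}.

The paper is organized as follows. Sections~\ref{sec:trees} and~\ref{sec:ls} describe the trees and the algorithm. Section~\ref{sec:cv} treats the approximation of the conditional expectations, then the Monte Carlo error, and ends with the main theorem. Section~\ref{sec:greedy} deals with greedy cuts and Section~\ref{sec:lb} with lower bounds.

\section{Regression trees and forests}
\label{sec:trees}

A \emph{cut} is a pair $(i,t)\in\{1,\dots,d\}\times(\R\cup\{+\infty\})$. It divides a box $A\subset\R^d$ into $A\cap\{x_i\le t\}$ and $A\cap\{x_i>t\}$, one of which may be empty. Starting from $\R^d$ and cutting every cell once per level, we obtain after $p$ levels a \emph{tree partition} of depth $p$. Given a training sample, the regression tree $\hat\cT$ is equal on each cell to the mean of the responses in that cell. A cell without sample points inherits the value of its parent.

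Fix a probability vector $\pi=(\pi_1,\dots,\pi_d)$ with positive entries and an integer $1\le d_0\le d$. We consider two ways of cutting a cell.
\begin{itemize}
\item A \emph{random cut} draws $i$ from $\pi$ and, independently, $t$ from the density $\nu(t)=\frac12(1+|t|)^{-2}$. This is a uniform threshold once the coordinates are mapped to $(0,1)$ by the distribution function of $\nu$.
\item A \emph{greedy cut} draws a uniform subset of $d_0$ directions. Among all cuts along these directions, it takes one that minimizes the empirical squared error in the cell.
\end{itemize}
Let $q\in(0,1]$. A tree is \emph{$q$-random} if at each node a random cut is used with probability $q$, and \emph{$q$-greedy} if a greedy cut is used with probability $q$. The coins and the draws are independent of the data and of the previous levels. At the remaining nodes, the cut may be any measurable function of the training data and of the random draws.

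CART is $1$-greedy with $d_0=d$, and the trees of \citep{breiman} are $1$-greedy. The trees of \citep{ehl} are $q$-greedy with $d_0=1$, the remaining cuts being midpoints.

A \emph{forest} built on $M$ observations is the average of $B$ trees. Each is grown on its own resample of size $n\le M$, drawn uniformly with or without replacement. A single tree is the case $B=1$, $n=M$, without replacement.

\section{LS algorithm with trees and forests}
\label{sec:ls}

\subsection{Notation}

The exercise dates are $0=t_0<t_1<\dots<t_N=T$. The state $X_j=(X_j^1,\dots,X_j^d)$ at time $t_j$ is a Markov chain in $\R^d$, with $X_0$ deterministic. The discounted payoff is $Z_j=h_j(X_j)$, and $\bar Z=\max_jZ_j$. We assume that $0\le h_j\le H$ for some $H\ge1$. This bound only affects the number of paths, and Remark~\ref{rem:calls} removes it. The value functions $V_j$ and the continuation values $f_j$ are given by
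\[
V_N=h_N,\qquad f_j(x)=\E[V_{j+1}(X_{j+1})\mid X_j=x],\qquad V_j=\max(h_j,f_j).
\]
The price is $U_0=V_0(X_0)$.

We write $P$ for integration over a new path, the outcome of the training being frozen. The associated norms are $\|\cdot\|_r$, with $\|\cdot\|=\|\cdot\|_2$. Functions attached to date $j$ are evaluated at $X_j$. The symbol $\E$ integrates over everything. For vectors, $|\cdot|$ is the Euclidean or Hilbert norm and $|\cdot|_1$ is the $\ell^1$ norm.

Given a partition at date $j$, $\Pi$ is the conditional expectation under $P$ given the cell of $X_j$. For a tree under construction, $\Pi_k$ corresponds to its first $k$ levels, and $\cG_k$ is the $\sigma$-field generated by everything drawn until these levels are complete. We write $\Pi_k^{i,t}$ for the projection obtained by applying the cut $(i,t)$ to all the cells of level $k$.

\subsection{Description of the algorithm}

Simulate $M$ independent paths $X^{(m)}$ and set $\hat\tau_N=N$. For $j=N-1,\dots,1$, fit a forest $\hat f_j$ of depth $p$ to the pairs $(X_j^{(m)},Z^{(m)}_{\hat\tau_{j+1}})_{1\le m\le M}$. Then define, on any path,
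\[
\hat\tau_j=j\,\ind{Z_j\ge\hat f_j(X_j)}+\hat\tau_{j+1}\ind{Z_j<\hat f_j(X_j)}.
\]
All paths enter the regressions, whether or not they are in the money. The in-sample price and the value of the learned policy are
\[
U_0^{p,M}=\max\Big(Z_0,\frac1M\sum_{m=1}^MZ^{(m)}_{\hat\tau_1}\Big),\qquad
\underline U_0^{p,M}=\max\big(Z_0,P(Z_{\hat\tau_1})\big)\le U_0 .
\]
The second one is what resimulation estimates. We control both through
\[
\Err=\E\big|U_0^{p,M}-U_0\big|+\E\big[U_0-\underline U_0^{p,M}\big].
\]
Our only condition on the number of paths is
\begin{equation}
\label{eq:size}
n\ \ge\ NBH^4\,p^2\,2^p\log(2dM).
\end{equation}

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Assumptions}

Fix $L\ge1$. From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $L$, $q$ and the exercise dates. In particular, they do not depend on $d$, $\pi$, $H$, $B$, $p$, $n$, $M$ or the correlations.

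\begin{assumption}[Baskets]
\label{ass:basket}
We have $X^i_{j+1}=\Psi^i_j(X^i_j,\xi_{j+1})$, where $\xi_1,\dots,\xi_N$ are independent random elements of any space, and for all $i,j,x,y$,
\[
\E|\Psi_j^i(x,\xi_{j+1})-\Psi_j^i(y,\xi_{j+1})|^2\le L^2|x-y|^2,\qquad \E|X_j^i|^3\le L .
\]
The payoffs are $h_j(x)=\varphi_j\big(\sum_ia_j^i(x_i)\big)$, where $\varphi_j$ is $1$-Lipschitz and $a^i_j$ is $L\pi_i$-Lipschitz.
\end{assumption}

The noise $\xi_j$ is shared by all the assets, so nothing is required of their joint law. This covers exponential L\'evy models with third moments, and models with Lipschitz local diffusion coefficients and any correlation. The weights of the basket may have either sign, and one takes $\pi$ proportional to their absolute values.

\begin{assumption}[Black--Scholes]
\label{ass:bs}
$X_j$ is the value at $t_j$ of a Brownian motion started at $0$, whose covariance matrix $\Sigma$ is nonsingular and has unit diagonal. The payoffs are locally Lipschitz and satisfy
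\[
|\nabla h_j|_1\le L(1+h_j)\ \text{ a.e.},\qquad \E h_j(X_j)\le L .
\]
\end{assumption}

The asset prices are $S_0^i\exp(\mu_it_j+\sigma_iX^i_j)$, and cutting $X^i_j$ is the same as cutting the price. Consider a call or a put on a weighted arithmetic or geometric mean, on the maximum or on the minimum. Choose the unit of account so that the discounted strikes and the European prices are at most $1$. Then Assumption~\ref{ass:bs} holds with $L=\max(1,\max_i\sigma_i)$.

Under Assumption~\ref{ass:bs}, the law of the random directions has to satisfy
\begin{equation}
\label{eq:pi}
\E|\partial_ih_j(X_j)|\le L\pi_i\qquad\text{for } 1\le i\le d,\ 1\le j\le N .
\end{equation}
This does not restrict the option. Indeed $\sum_i\E|\partial_ih_j(X_j)|\le L(1+L)$. So, after enlarging $L$ independently of $d$, condition \eqref{eq:pi} holds for
\begin{equation}
\label{eq:pidef}
\pi_i\ \propto\ \frac1d+\sum_{j=1}^N\E|\partial_ih_j(X_j)| ,
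\end{equation}
which involves European quantities only. This law is uniform if the model and the payoffs are invariant under a transitive group of permutations of the assets.

We say that $\Sigma$ is \emph{of factor type} if at most $L$ of its eigenvalues exceed $L$. We say that it is \emph{totally positive} if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. A constant correlation $\varrho\in[0,1)$ has both properties, and $\Sigma_{ik}=\varrho^{|i-k|}$ is totally positive.

\subsection{Approximation of the conditional expectations}

\subsubsection{Preliminary result}

When $p\ll d$, the cells are unbounded in almost every direction. We therefore give up their diameter and measure their size through an additive map with values in a Hilbert space.

\begin{definition}
A function $g:\R^d\to\R$ is \emph{$\kappa$-dominated} if there are a Hilbert space $\mathbb H$ and $\kappa\pi_i$-Lipschitz maps $\Phi_i:\R\to\mathbb H$ such that, with $\Phi(x)=\sum_i\Phi_i(x_i)$,
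\[
|g(x)-g(y)|\le|\Phi(x)-\Phi(y)|\qquad\text{for all }x,y\in\R^d .
\]
\end{definition}

\begin{proposition}
\label{prop:random}
Let the covariate vector $X$ have any law on $\R^d$ such that $\max_iP|X^i|^3\le C$. If $g$ is $\kappa$-dominated, then for every $q$-random tree
\[
\E\|g-\Pi_pg\|^2\le\frac{C\kappa^2}{p}.
\]
\end{proposition}

\begin{proof}
The variance in a cell is half the mean squared distance between two independent points of the cell. Hence $\|g-\Pi_pg\|^2\le v_p$, where $v_k=\|\Phi-\Pi_k\Phi\|^2$.

Fix $k<p$ and put $R=\Phi-\Pi_k\Phi$, so that $P(R)=0$. Applying the cut $(i,t)$ to every cell would decrease $v_k$ by $G(i,t)=\|\Pi_k^{i,t}R\|^2$. Let $F_i$ be the distribution function of $X^i$. Since $\Pi_k^{i,t}$ leaves $\ind{X^i>t}$ unchanged, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:stump}
\big|P\big(R\,\ind{X^i>t}\big)\big|\le\sqrt{G(i,t)\,F_i(t)(1-F_i(t))}.
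\end{equation}
A Lipschitz curve in a Hilbert space is the integral of its derivative, so
$\Phi_i(x)=\Phi_i(0)+\int\Phi_i'(t)(\ind{x>t}-\ind{0>t})\,dt$ with $|\Phi_i'|\le\kappa\pi_i$. By Fubini's theorem,
\[
v_k=P\ip{R}{\Phi}=\sum_i\int\ip{P(R\,\ind{X^i>t})}{\Phi_i'(t)}\,dt .
\]
Using \eqref{eq:stump} and the Cauchy--Schwarz inequality again,
\[
v_k^2\le\kappa^2\Big(\sum_i\pi_i\int G(i,t)\nu(t)\,dt\Big)\Big(\sum_i\pi_i\int\frac{F_i(t)(1-F_i(t))}{\nu(t)}\,dt\Big).
\]
The last factor is at most $\frac23\max_iP(1+|X^i|)^3\le C$.

The decrease $v_k-v_{k+1}$ is a sum of nonnegative contributions, one for each cell, and each cell receives a random cut with probability $q$. Therefore
\[
\E[v_k-v_{k+1}\mid\cG_k]\ge q\sum_i\pi_i\int G(i,t)\nu(t)\,dt\ge\frac{c\,v_k^2}{\kappa^2}.
\]
By Jensen's inequality, $a_k=\E v_k$ satisfies $a_{k+1}\le a_k-ca_k^2/\kappa^2$. If $a_p>0$, this gives $1/a_{k+1}\ge1/a_k+c/\kappa^2$ for all $k<p$, so $a_p\le\kappa^2/(cp)$.
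\end{proof}

\subsubsection{Basket options}

The continuation value of a basket option is in general not a function of the basket. It is, however, controlled by the future values of the basket, seen as random variables.

\begin{proposition}
\label{prop:basket}
Under Assumption~\ref{ass:basket}, $f_j$ is $C$-dominated for $1\le j\le N-1$.
\end{proposition}

\begin{proof}
Let $(X_l^x)_{l\ge j}$ be the chain started from $x$ at date $j$, with the same noise for all $x$. Its $i$-th coordinate $X_l^{i,x_i}$ depends on $x$ only through $x_i$. We have $|V_l(x)-V_l(y)|\le|h_l(x)-h_l(y)|+|f_l(x)-f_l(y)|$. Backward induction then gives
\[
|f_j(x)-f_j(y)|\le\sum_{l>j}\E|h_l(X_l^x)-h_l(X_l^y)|
\le\bigg(N\sum_{l>j}\E\Big|\sum_i\big(a_l^i(X_l^{i,x_i})-a_l^i(X_l^{i,y_i})\big)\Big|^2\bigg)^{1/2}.
\]
The right-hand side is $|\Phi(x)-\Phi(y)|$ in $\mathbb H=L^2(\Omega)^{N-j}$, for
\[
\Phi_i(s)=\sqrt N\,\big(a_l^i(X_l^{i,s})-a_l^i(X_l^{i,0})\big)_{l>j}.
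\]
Since $\E|X_l^{i,s}-X_l^{i,s'}|^2\le L^{2(l-j)}|s-s'|^2$, the map $\Phi_i$ is $NL^N\pi_i$-Lipschitz.
\end{proof}

\subsubsection{General payoffs in the Black--Scholes model}

The function $\max_ix_i$ is not $\kappa$-dominated for any $\kappa<d$: each of its partial derivatives may be small on average, but is equal to $1$ somewhere. We show that average bounds are enough, at the cost of an approximation.

We use the following facts, see \citep{blm} and \citep[Chapters 9 and 11]{odonnell}. Let $G,G'$ be jointly Gaussian standard vectors with $\Cov(G,G')=\rho I$, $0<\rho<1$, and define $T_\rho\phi(G)=\E[\phi(G')\mid G]$.
\begin{itemize}
\item[(G1)] If $\phi$ is $b$-Lipschitz, then $\Var\phi(G)\le\E|\nabla\phi(G)|^2$ and $\E e^{\phi(G)-\E\phi(G)}\le e^{b^2/2}$.
\item[(G2)] $T_\rho$ multiplies the Hermite component of degree $D$ by $\rho^D$, and $\|T_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$.
\item[(G3)] If $\phi$ is a polynomial of degree at most $D$ and $r\ge2$, then $\|\phi\|_r\le(r-1)^{D/2}\|\phi\|_2$.
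\end{itemize}
Under Assumption~\ref{ass:bs}, $\log(1+h_j)$ is $L$-Lipschitz for the supremum norm, and the rows of $\Sigma^{1/2}$ are unit vectors. By (G1) and Jensen's inequality,
\begin{equation}
\label{eq:moments}
\E(1+Z_j)^r\le(1+L)^re^{r^2L^2T/2}\qquad\text{for all }r\ge1 .
\end{equation}

\begin{proposition}
\label{prop:gauss}
Suppose that Assumption~\ref{ass:bs} and \eqref{eq:pi} hold. For $1\le j\le N-1$ and $\lambda\ge1$, there is a $C\lambda^2$-dominated function $g$ such that
\[
\|f_j-g\|\le C\lambda^{-\gamma_0}.
\]
Here $\gamma_0=c$ if $\Sigma$ is of factor type or totally positive, and $\gamma_0=c/\log\log(16d)$ in general.
\end{proposition}

\begin{proof}
{\bf Step 1: truncation.} Let $K\in[1,\lambda]$ be chosen later, and consider the option with payoffs $\tilde h_l=(h_l\wedge K)/(2LK)$. Let $\tilde V_l$ and $\tilde f_l$ be its value functions and continuation values, and put $f=\tilde f_j$. Since $(\bar Z-K)^+\le\bar Z^2/K$, \eqref{eq:moments} gives
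\begin{equation}
\label{eq:trunc}
\|f_j-2LKf\|\le\|(\bar Z-K)^+\|\le C/K .
\end{equation}
The $\tilde h_l$ take values in $[0,1]$ and are $1$-Lipschitz for the supremum norm. The same holds for $\tilde V_l$ and $\tilde f_l$, since both properties are preserved by maxima and by convolution. Moreover,
\[
|\partial_i\tilde V_l|\le|\partial_i\tilde h_l|+|\partial_i\tilde f_l|\ \text{ a.e.},\qquad \nabla\tilde f_l(X_l)=\E[\nabla\tilde V_{l+1}(X_{l+1})\mid X_l].
\]
By \eqref{eq:pi} and backward induction, the vector $v=\nabla\tilde V_{j+1}(X_{j+1})$ satisfies
\begin{equation}
\label{eq:v}
|v|_1\le1,\qquad\E|v_i|\le N\pi_i,\qquad\nabla f(X_j)=\E[v\mid X_j].
\end{equation}

\medskip
{\bf\noindent Step 2: a noisy observation of the state.} Let $\Lambda=\lambda\diag(\pi)$ and $Y=X_j+\Lambda^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Given $Y$, the vector $X_j$ is Gaussian with mean $\Gamma\Lambda Y$ and covariance
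\[
\Gamma=(t_j^{-1}\Sigma^{-1}+\Lambda)^{-1},\qquad\text{so that}\quad\Gamma\preceq T\Sigma,\quad\Gamma\preceq\Lambda^{-1}.
\]
In particular, the columns $b_i$ of the symmetric square root $\Gamma^{1/2}$ satisfy $|b_i|^2=\Gamma_{ii}\le T$.

We have $\E[f(X_j)\mid Y]=F(\Gamma^{1/2}\Lambda Y)$ with $F(z)=\E f(\Gamma^{1/2}(z+\xi))$. The function $F$ is $1$-Lipschitz, because $\nabla F(z)=\E[f(\Gamma^{1/2}(z+\xi))\,\xi]$ and $0\le f\le1$. Define
\[
g_0(x)=\E F\big(\Gamma^{1/2}\Lambda(x+\Lambda^{-1/2}\xi)\big).
\]
Then $|g_0(x)-g_0(y)|\le|\sum_i\lambda\pi_i(x_i-y_i)b_i|$, so $g_0$ is $\lambda\sqrt T$-dominated. Also $g_0(X_j)=\E[\,\E[f(X_j)\mid Y]\mid X_j]$. Jensen's inequality, followed by (G1) conditionally on $Y$, gives
\begin{equation}
\label{eq:J}
\|f-g_0\|^2\le\E\Var(f(X_j)\mid Y)\le\E|\Gamma^{1/2}\nabla f(X_j)|^2=:J .
\end{equation}

\medskip
{\bf\noindent Step 3: bounds on $J$.} Write $X_j=(t_j\Sigma)^{1/2}G$ and $X_{j+1}=(t_{j+1}\Sigma)^{1/2}G'$. The standard vectors $G$ and $G'$ have correlation $\rho=\sqrt{t_j/t_{j+1}}$. Put $\theta=(1-\rho^2)/(1+\rho^2)$, and consider
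\[
\omega=\Gamma^{1/2}v=\sum_iv_ib_i
\]
as a function of $G'$. By \eqref{eq:v}, $J=\|T_\rho\omega\|^2$. Using $|v|_1\le1$ and $\Lambda\preceq\Gamma^{-1}$, we obtain for all $z\in\R^d$
\begin{equation}
\label{eq:omega}
|\omega|^2\le T,\qquad
\E\ip{\omega}{z}^2\le\sum_i\E|v_i|\,\ip{b_i}{z}^2\le\frac N\lambda\ip{z}{\Gamma^{1/2}\Lambda\Gamma^{1/2}z}\le\frac N\lambda|z|^2 .
\end{equation}
So $\omega$ is small in each fixed direction. We need to show that $T_\rho\omega$ is small in norm.

\smallskip
\emph{Arbitrary $\Sigma$.} Let $\omega^{\le D}$ be the projection of $\omega$, coordinate by coordinate, on the polynomials of degree at most $D$. By (G2),
\[
J\le\|\omega^{\le D}\|^2+T\rho^{2(D+1)} .
\]
The vector $\omega$ stays in the convex hull of the $2d$ points $\pm b_i$. Each $\ip{b_i}{\omega^{\le D}}$ is a polynomial of degree at most $D$, whose $L^2$ norm is at most $\sqrt{NT/\lambda}$ by \eqref{eq:omega}. Take $r=\log(16d)>e$, so that $d^{1/r}\le e$. By (G3),
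\[
\|\omega^{\le D}\|^2=\E\ip{\omega}{\omega^{\le D}}\le\E\max_i|\ip{b_i}{\omega^{\le D}}|
\le\Big(\sum_i\E|\ip{b_i}{\omega^{\le D}}|^r\Big)^{1/r}\le e\,r^{D/2}\sqrt{NT/\lambda}.
\]
Choose $D=\lfloor\log\lambda/(2\log r)\rfloor$. Then $r^{D/2}\le\lambda^{1/4}$ and $\rho^{2(D+1)}\le\lambda^{-\log(1/\rho)/\log r}$. Hence $J\le C\lambda^{-c/\log\log(16d)}$.

\smallskip
\emph{$\Sigma$ of factor type.} Since $\Gamma\preceq T\Sigma$, at most $L$ eigenvalues of $\Gamma$ exceed $LT$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is the corresponding part of the spectral decomposition. Applying \eqref{eq:omega} to these eigenvectors, and then Jensen's inequality, gives $P\ip{\nabla f}{\Gamma'\nabla f}\le LN/\lambda$.

We have both $\Gamma''\preceq\Lambda^{-1}$ and $\Gamma''\preceq LT\,I$. Split $\nabla f$ into the coordinates with $\pi_i>\lambda^{-1/2}$ and the others, and use the first bound on the former and the second on the latter. As $|\nabla f|\le1$,
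\[
\ip{\nabla f}{\Gamma''\nabla f}\le2\lambda^{-1/2}+2LT\sum_{i:\ \pi_i\le\lambda^{-1/2}}(\partial_if)^2 .
\]
By (G2) and $|v_i|\le1$, we have $\|\partial_if\|^2\le\|v_i\|_{1+\rho^2}^2\le(N\pi_i)^{1+\theta}$. The sum above thus has expectation at most $N^2\lambda^{-\theta/2}$, and $J\le C\lambda^{-\theta/2}$.

\smallskip
\emph{$\Sigma$ totally positive.} Let $b$ be the largest eigenvalue of $\Gamma^{-1}$. The matrix $Q=I-\Gamma^{-1}/b$ has nonnegative entries and spectral radius less than $1$. The binomial series shows that $\Gamma^{1/2}=b^{-1/2}(I-Q)^{-1/2}$ has nonnegative entries. Therefore $|\omega_k|\le\bar\omega_k$ for every $k$, where $\bar\omega=\sum_i|v_i|b_i$.

The bounds \eqref{eq:omega} hold for $\bar\omega$ with the same proof, and they imply $|\E\bar\omega|^2\le N/\lambda$. By (G2), the inequality $\|\cdot\|_{1+\rho^2}\le\|\cdot\|_1^\theta\|\cdot\|_2^{1-\theta}$ and H\"older's inequality,
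\[
J\le\sum_k(\E\bar\omega_k)^{2\theta}(\E\bar\omega_k^2)^{1-\theta}\le|\E\bar\omega|^{2\theta}\,(\E|\bar\omega|^2)^{1-\theta}\le C\lambda^{-\theta}.
\]

\medskip
{\bf\noindent Step 4: conclusion.} In each case $J\le C\lambda^{-4\gamma_0}$, with $\gamma_0\le1/4$ of the announced form. Take $K=\lambda^{\gamma_0}$ and $g=2LKg_0$. This function is $C\lambda^2$-dominated. By \eqref{eq:trunc} and \eqref{eq:J}, $\|f_j-g\|\le C/K+CK\lambda^{-2\gamma_0}\le C\lambda^{-\gamma_0}$.
\end{proof}

\subsection{The Monte Carlo approximation}

\subsubsection{A uniform law of large numbers}

The responses at date $j$ depend on all the training paths through the later forests. We deal with this by a bound that is uniform over the possible forests.

Let $\cY_j$ consist of the constant $H$ and of all the functions $Z_\tau$ of the path, where $\tau$ is the first date $l\in\{j+1,\dots,N-1\}$ such that $Z_l\ge\phi_l(X_l)$, and $\tau=N$ if there is none. Here each $\phi_l$ ranges over the averages of $B$ functions that are piecewise constant on tree partitions of depth $p$. Let $P_n$ be the empirical measure of the resample used by a given tree at date $j$. Set
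\[
\eta=\frac1H\sup_{Y\in\cY_j}\ \sup_{\cA}\ \sum_{A\in\cA}\big|(P_n-P)\big(Y\one_A(X_j)\big)\big| ,
\]
where $\cA$ ranges over the tree partitions of depth $p$. These include the partitions of smaller depth. The supremum is measurable, because thresholds can be approximated from above, and leaf values from below, by rationals.

\begin{lemma}
\label{lem:ulln}
Under \eqref{eq:size}, $\E\eta\le C/(H^2p)$. The same bound holds for the empirical measure $P_M$ of the whole sample, and for $j=0$.
\end{lemma}

\begin{proof}
The variable $\eta$ is the supremum of $|(P_n-P)\psi|$ over the functions $\psi=Ys(X_j)/H$, where $s$ takes a value $\pm1$ on each cell of $\cA$. These functions are bounded by $1$. We count their restrictions to $n$ given paths.

A tree has fewer than $2^p$ cuts, and each cut divides the paths in at most $d(n+1)$ ways. Once this is fixed for the $B$ trees of $\phi_l$, the decision on each path at date $l$ is the sign of an affine function of the $B2^p$ leaf values. By Sauer's lemma, there are at most $(n+1)^{B2^p}$ vectors of decisions. Altogether there are at most $S_n=(2d(n+1)^2)^{NB2^p}$ restrictions.

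For an i.i.d.\ sample, symmetrization and the maximal inequality for Rademacher sums \citep{blm} bound the expected supremum by $2\sqrt{2\log(2S_n)/n}$. This applies to $P_M$, with $M$ in place of $n$, and to a resample without replacement. With replacement, we apply it to $P_n-P_M$ conditionally on the data, and add the bound for $P_M-P$. In all cases $\E\eta\le C\sqrt{NB2^p\log(2dM)/n}$, and \eqref{eq:size} concludes.
\end{proof}

Let $u_j(x)=P(Z_{\hat\tau_{j+1}}\mid X_j=x)$ be the continuation value of the learned policy. Then $0\le u_j\le f_j$ and $u_{N-1}=f_{N-1}$. Put $Y=Z_{\hat\tau_{j+1}}\in\cY_j$. The value $\hat c_A$ of a tree $\hat\cT$ on a cell $A$ satisfies $\hat c_AP_n(A)=P_n(Y\one_A)$. Hence
\begin{equation}
\label{eq:leaf}
\|\hat\cT-\Pi_pu_j\|_1=\sum_A\big|\hat c_A(P-P_n)(A)+(P_n-P)(Y\one_A)\big|\le2H\eta .
\end{equation}
Both functions take values in $[0,H]$, so $\|\hat\cT-\Pi_pu_j\|^2\le2H^2\eta$.

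\subsubsection{Propagation of the errors}

Define $\varepsilon_j=(\E\|f_j-u_j\|^2)^{1/2}$. Let $\beta_j$ be the largest value of $(\E\|f_j-\Pi_pf_j\|^2)^{1/2}$ among the $B$ trees of date $j$. The next lemma is the usual backward estimate, see \citep{egloff} and \citep{zanger}.

\begin{lemma}
\label{lem:prop}
Under \eqref{eq:size}, we have $\varepsilon_{N-1}=0$,
\[
\varepsilon_{j-1}\le2\varepsilon_j+\beta_j+Cp^{-1/2}\quad(1\le j\le N-1),\qquad\text{and}\qquad\Err\le2\varepsilon_0+C/p .
\]
\end{lemma}

\begin{proof}
Let $S=\{h_j\ge\hat f_j\}$. Then
\[
V_j-P(Z_{\hat\tau_j}\mid X_j)=\big(V_j-h_j\one_S-f_j\one_{S^c}\big)+(f_j-u_j)\one_{S^c}.
\]
The first term is $0$ or $|h_j-f_j|$, and it vanishes unless $h_j$ lies between $f_j$ and $\hat f_j$. It is therefore at most $|\hat f_j-f_j|$. Conditioning on $X_{j-1}$ gives
\[
\|f_{j-1}-u_{j-1}\|\le\|\hat f_j-f_j\|+\|f_j-u_j\| .
\]
Each tree of the forest $\hat f_j$ satisfies
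\[
\|\hat\cT-f_j\|\le\|\hat\cT-\Pi_pu_j\|+\|u_j-f_j\|+\|\Pi_pf_j-f_j\| .
\]
The recursion follows by averaging over the trees and using Minkowski's inequality, \eqref{eq:leaf} and Lemma~\ref{lem:ulln}. Finally, $U_0-\underline U_0^{p,M}\le\|f_0-u_0\|$ and $|U_0^{p,M}-\underline U_0^{p,M}|\le|(P_M-P)Z_{\hat\tau_1}|$. The last quantity has expectation at most $C/p$ by Lemma~\ref{lem:ulln}.
\end{proof}

\subsection{The global error}

\begin{theorem}
\label{thm:main}
Run the LS algorithm with $q$-random trees or forests of depth $p$, and assume \eqref{eq:size}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:basket}, $\Err\le Cp^{-1/2}$.
\item[(ii)] Under Assumption~\ref{ass:bs} and \eqref{eq:pi}, if $\Sigma$ is of factor type or totally positive, $\Err\le Cp^{-c}$.
\item[(iii)] Under Assumption~\ref{ass:bs} and \eqref{eq:pi}, for every $\Sigma$, $\Err\le Cp^{-c/\log\log(16d)}$.
\end{itemize}
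The constants depend only on $L$, $q$ and the exercise dates.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prop}, $\Err\le C(\max_j\beta_j+p^{-1/2})$. If $g$ is $\kappa$-dominated, Proposition~\ref{prop:random} gives $\beta_j\le\|f_j-g\|+C\kappa p^{-1/2}$. For (i), take $g=f_j$, as allowed by Proposition~\ref{prop:basket}. For (ii) and (iii), Proposition~\ref{prop:gauss} with $\lambda=p^{1/8}$ gives $\beta_j\le Cp^{-\gamma_0/8}+Cp^{-1/4}$.
\end{proof}

\begin{remark}[Unbounded payoffs]
\label{rem:calls}
Suppose that the payoffs are unbounded and $\E\bar Z^{32}\le C$, which follows from \eqref{eq:moments} under Assumption~\ref{ass:bs}. Put $H=M^{1/16}$. The capped payoffs $h_j\wedge H$ satisfy the same assumptions as the $h_j$. Outside an event of probability at most $M\,\E\bar Z^{32}/H^{32}\le C/M$, no training payoff reaches $H$. The capped and uncapped runs then fit the same forests, with values below $H$, and so they produce the same exercise rule and the same in-sample price. By the Cauchy--Schwarz inequality, the exceptional event and the difference between the two true prices contribute at most $CM^{-1/2}\le C/p$. Hence Theorem~\ref{thm:main}, and Theorem~\ref{thm:greedy} below, hold for the uncapped algorithm with $H=M^{1/16}$ in \eqref{eq:size}.
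\end{remark}

For example, take $n=M$ and $p=\lfloor\frac12\log_2M\rfloor$. For large $M$, condition \eqref{eq:size} holds whenever $B\log(2d)\le M^{1/5}$. So the depth and the sample size go to infinity together, and in cases (i) and (ii) the algorithm converges even if $d$ grows much faster than $M$. In case (iii), an accuracy $\epsilon\le1$ is reached at depth $(\log 16d)^{C\log(2/\epsilon)}$.

\section{Random forests with greedy cuts}
\label{sec:greedy}

A greedy rule cannot detect an interaction such as a parity, which no single cut reveals, see \citep{blt}. We now show that monotonicity and total positivity exclude this, uniformly in the dimension.

We use the FKG inequality \citep{karlin}: if a density $\psi$ on $\R^d$ satisfies $\psi(x\vee y)\psi(x\wedge y)\ge\psi(x)\psi(y)$, then any two nondecreasing square integrable functions have a nonnegative covariance. When $\Sigma$ is totally positive, the density of $X_j$ satisfies this condition. So does its restriction to any box, hence the inequality is available in every cell of a tree.

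\begin{proposition}
\label{prop:greedy}
Suppose that Assumption~\ref{ass:bs} and \eqref{eq:size} hold, that $\Sigma$ is totally positive, that $f_j$ is nondecreasing, and that $\max_i\pi_i\le Cd_0/d$. If the trees are $q$-greedy, then for every $\kappa$-dominated $g$
\[
\beta_j^2\le\|f_j-g\|^2+C\kappa\,(p^{-1/2}+\varepsilon_j).
\]
\end{proposition}

\begin{proof}
Fix a tree, and write $f=f_j$, $u=u_j$ and $Y=Z_{\hat\tau_{j+1}}$. For a cell $A$ of level $k$, let $G_{A,i}$ be the supremum over $t$ of the increase of $\|\Pi u\|^2$ produced by cutting $A$ at $(i,t)$. Put $\Delta_k=\sum_A\sum_i\pi_iG_{A,i}$.

\medskip
{\bf\noindent Step 1: the error is controlled by $\Delta_k$.} Let $\ell(x)=\sum_i\pi_ix_i$. The function $g$ is $\kappa\pi_i$-Lipschitz in $x_i$, so $\kappa\ell-g$ is nondecreasing. The FKG inequality in each cell gives $P\big((f-\Pi_kf)(\kappa\ell-g)\big)\ge0$. Thus
\[
\|f-\Pi_kf\|^2=P\big((f-\Pi_kf)f\big)\le\|f-\Pi_kf\|\,\|f-g\|+\kappa P\big((f-\Pi_kf)\ell\big).
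\]
Since $2ab\le a^2+b^2$ and $\|\ell\|\le\sqrt T$, this implies
\[
\|f-\Pi_kf\|^2\le\|f-g\|^2+2\kappa\sqrt T\,\|f-u\|+2\kappa P\big((u-\Pi_ku)\ell\big).
\]
Inequality \eqref{eq:stump} holds for $R=u-\Pi_ku$, with $G(i,t)\le\sum_AG_{A,i}$. The marginals are Gaussian with variance $t_j$, so $\int\sqrt{F_i(1-F_i)}\,dt\le C$. Hence
\[
P(R\,\ell)=\sum_i\pi_i\int P\big(R\,\ind{X_j^i>t}\big)\,dt\le C\sum_i\pi_i\Big(\sum_AG_{A,i}\Big)^{1/2}\le C\sqrt{\Delta_k}.
\]
The partitions are nested, so for every $k<p$
\begin{equation}
\label{eq:step1}
\|f-\Pi_pf\|^2\le\|f-g\|^2+C\kappa\big(\|f-u\|+\sqrt{\Delta_k}\big).
\end{equation}

\medskip
{\bf\noindent Step 2: $\Delta_k$ is small at some level.} For a tree partition $\cA$, put
\[
\cE(\cA)=\max_{y\in[0,H]^{\cA}}\sum_{A\in\cA}\big(2y_AP(Y\one_A)-y_A^2P(A)\big)=\|\Pi u\|^2 .
\]
Define $\cE_n(\cA)$ in the same way with $P_n$. Then $|\cE_n-\cE|\le3H^2\eta$ on all partitions of depth at most $p$.

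A greedy cut maximizes the contribution of its cell $A$ to $\cE_n$ over the set $I_A$ of candidate directions. Compare the actual partition of level $k+1$ with those obtained by changing its greedy cuts of that level into any other candidate cuts. This gives
\[
\|\Pi_{k+1}u\|^2-\|\Pi_ku\|^2\ge\sum_{A\text{ cut greedily}}\ \max_{i\in I_A}G_{A,i}-6H^2\eta .
\]
For every set $S$ of directions,
\[
\P(I_A\cap S\neq\emptyset)\ge1-(1-d_0/d)^{\#S}\ge(1-e^{-1})\min(1,\#S\,d_0/d)\ge c\sum_{i\in S}\pi_i .
\]
Apply this, conditionally on $\cG_k$, to $S=\{i:G_{A,i}>s\}$ and integrate over $s>0$. We obtain
\[
\E\|\Pi_{k+1}u\|^2-\E\|\Pi_ku\|^2\ge c\,\E\Delta_k-6H^2\E\eta .
\]
By \eqref{eq:moments}, $\|\Pi_pu\|\le\|f\|\le C$. Summing over $k<p$ and using Lemma~\ref{lem:ulln} gives $\sum_{k<p}\E\Delta_k\le C$. So $\E\Delta_k\le C/p$ for some $k<p$. We conclude by taking expectations in \eqref{eq:step1} for this $k$.
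\end{proof}

\begin{theorem}
\label{thm:greedy}
Suppose that Assumption~\ref{ass:bs} holds, that $\Sigma$ is totally positive, and that the payoffs are all nondecreasing or all nonincreasing. Suppose also that
\begin{equation}
\label{eq:mtry}
\E|\partial_ih_j(X_j)|\le Ld_0/d\qquad\text{for }1\le i\le d,\ 1\le j\le N .
\end{equation}
Then, under \eqref{eq:size}, the LS algorithm with $q$-greedy trees or forests satisfies $\Err\le Cp^{-c}$. The constants depend only on $L$, $q$ and the exercise dates.
\end{theorem}

Up to the value of $L$, condition \eqref{eq:mtry} always holds if $d_0$ is a fixed fraction of $d$. For symmetric contracts it holds for every $d_0\ge1$.

\begin{proof}
Replacing $X$ by $-X$ if necessary, we may assume that the payoffs are nondecreasing. Maxima and convolutions preserve this property, so the $f_j$ are nondecreasing. Greedy cuts do not use $\pi$, and we are free to define it by \eqref{eq:pidef}. Then \eqref{eq:pi} holds with a larger constant, and $\pi_i\le Cd_0/d$ by \eqref{eq:mtry}.

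Put $x_j=p^{-1/2}+\varepsilon_j$. We have $x_j\le C$ because $0\le u_j\le f_j$. Propositions~\ref{prop:gauss} and~\ref{prop:greedy} give
\[
\beta_j^2\le C\lambda^{-2\gamma_0}+C\lambda^2x_j\qquad\text{for all }\lambda\ge1,
\]
with a constant $\gamma_0\in(0,1/4]$. The choice $\lambda=\max(1,x_j^{-1/4})$ yields $\beta_j\le Cx_j^{\gamma_0/4}$. By Lemma~\ref{lem:prop}, $x_{j-1}\le Cx_j^{\gamma_0/4}$. Starting from $x_{N-1}=p^{-1/2}$, we obtain $x_0\le Cp^{-c}$, and the same lemma concludes.
\end{proof}

\section{Lower bounds}
\label{sec:lb}

\subsection{Description}

Both examples have $N=2$, $t_1=1$, $t_2=2$ and $Z_0=0$. At time $1$, the holder may give up the final payoff $h_2$ for a fixed amount of cash. Write $f=f_1$, and set
\[
\bar f=P(f),\qquad s=\tfrac14\|f-\bar f\|_1,\qquad h_1\equiv a=\bar f+s .
\]
A \emph{tree rule} exercises at time $1$ when $h_1\ge\cT(X_1)$, where $\cT$ is constant on the leaves of a tree. Its cuts and leaf values are arbitrary, and may be chosen with full knowledge of $f$. The \emph{loss} of a rule is $U_0$ minus its expected payoff.

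\begin{lemma}
\label{lem:lb}
Assume that $s>0$.
\begin{itemize}
\item[(a)] A tree rule whose partition satisfies $\|\Pi f-\bar f\|_1\le\epsilon$ has loss at least $s-\epsilon$.
\item[(b)] If all tree partitions of depth $p$ satisfy this inequality and \eqref{eq:size} holds, then for forests with any cutting rule
\[
\Err\ge s-\|f-\bar f\|\sqrt{(\epsilon+C/p)/s}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $U_0=a+P(f-a)^+\ge a+P(f-\bar f)^+-s=a+s$. A rule that continues on a set $S$ earns $a+P((f-a)\one_S)\le a+P((f-\bar f)\one_S)$.

For a tree rule, $S$ is a union of cells. The last term is then $P((\Pi f-\bar f)\one_S)\le\epsilon$, which proves (a).

For a forest, $S=\{\hat f_1>\bar f+s\}$. Since $u_1=f$, \eqref{eq:leaf} and Lemma~\ref{lem:ulln} give $\E\|\hat f_1-\bar f\|_1\le\epsilon+C/p$. By Markov's inequality, $\E P(S)\le(\epsilon+C/p)/s$. The Cauchy--Schwarz inequality gives (b).
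\end{proof}

\subsection{A geometric basket put}

Let $X$ be a standard Brownian motion in $\R^d$. Put $\bar x=\frac1d\sum_ix_i$ and $h_2(x)=(2-e^{\bar x})^+$. With $\pi$ uniform, $L=5$ and $H=2$, this option satisfies all the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:greedy}.

\begin{theorem}
\label{thm:lb1}
There are absolute constants $K\in\mathbb N$ and $c>0$ such that the following holds for all large $p$ and $d=Kp$. Every tree rule with at most $2^p$ leaves, of any depth, has loss at least $cp^{-1/2}$. Every forest of depth $p$ satisfying \eqref{eq:size} has $\Err\ge cp^{-1/2}$.
\end{theorem}

\begin{proof}
We first prove that a tree with at most $2^p$ leaves satisfies
\begin{equation}
\label{eq:os}
\|\Pi\bar X_1\|^2\le2p/d^2 .
\end{equation}
This is a Gaussian form of an inequality of \citep{os}. Let $A'$ be a child of positive probability of a cell $A$ that is cut in direction $i$. By independence, only the conditional mean of $X_1^i$ changes from $A$ to $A'$. Given $A$, this coordinate is a standard Gaussian restricted to an interval. All its exponential tilts have variance at most $1$, so it is sub-Gaussian with parameter $1$.

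Let $\delta=P(X_1^i\mid A')-P(X_1^i\mid A)$. Jensen's inequality gives $e^{y\delta}\le e^{y^2/2}P(A)/P(A')$ for all real $y$. Taking $y=\delta$, we get $\delta^2\le2\log(P(A)/P(A'))$. The increments of the conditional mean along the tree are orthogonal, and the logarithms telescope. Hence
\[
\|\Pi\bar X_1\|^2\le\frac2{d^2}\sum_{\text{leaves }A}P(A)\log\frac1{P(A)}\le\frac{2p\log2}{d^2},
\]
which proves \eqref{eq:os}.

The function $y\mapsto(2-e^y)^+$ is Lipschitz, with value $1$ and derivative $-1$ at $0$. The law of $\sqrt d\,\bar X_2$ does not depend on $d$. By dominated convergence, $\|h_2(X_2)-1+\bar X_2\|=o(d^{-1/2})$. Conditioning on $X_1$ and centering gives $\|f-\bar f+\bar X_1\|=o(d^{-1/2})$.

It follows that $\sqrt d\,\|f-\bar f\|\to1$ and that $\sqrt d\,s$ tends to a positive absolute constant. By \eqref{eq:os}, Lemma~\ref{lem:lb} applies with $\sqrt d\,\epsilon=\sqrt{2/K}+o(1)$. Also $\sqrt d/p\to0$ for fixed $K$. If $K$ and then $p$ are large enough, both bounds of the lemma are at least $s/2\ge cp^{-1/2}$.
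\end{proof}

So the exponent in Theorem~\ref{thm:main}(i) is optimal. Moreover, a tree with at least one path per leaf has at most $M$ leaves. However it is grown or pruned, its worst-case loss over $d$ is at least $c/\sqrt{\log M}$, and Theorem~\ref{thm:main}(i) attains this rate.

\subsection{A call on the maximum}

Let $r\ge2$ and index $d=2^r$ assets by $\sigma\in\{-1,1\}^r$. Let $W$ and $W'$ be independent standard Brownian motions in $\R^r$ and $\R^d$, and put
\[
X_t^\sigma=\sqrt{1-r^{-4}}\ \frac{\ip{\sigma}{W_t}}{\sqrt r}+r^{-2}\,W_t'^{\,\sigma}.
\]
The second term only serves to make $\Sigma$ nonsingular. The payoff is a capped call on the maximum,
\[
h_2(x)=\varphi\big(\max_\sigma x_\sigma-\mu\big),\qquad\varphi(y)=\min\big((e^y-1)^+,1\big),\qquad\mu=\E|W_2|_1/\sqrt r .
\]
The function $\varphi$ is $2$-Lipschitz. Sign changes act transitively on the assets and preserve the model and the payoff. So Assumption~\ref{ass:bs} and \eqref{eq:pi} hold with $\pi$ uniform and $L=H=2$.

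\begin{theorem}
\label{thm:lb2}
There are absolute constants $K\in\mathbb N$ and $c>0$ such that the following holds for all large $p$ and $d=2^{Kp^2}$. Every tree rule of depth $p$ has loss at least $c$. Every forest of depth $p$ satisfying \eqref{eq:size} has $\Err\ge c$.
\end{theorem}

\begin{proof}
Put $\zeta(w)=|w|_1/\sqrt r-\mu$. We have $\max_\sigma\ip{\sigma}{w}=|w|_1$ and $\E\max_\sigma|W_2'^{\,\sigma}|\le C\sqrt r$. Hence
\begin{equation}
\label{eq:l1}
\E|h_2(X_2)-\varphi(\zeta(W_2))|\le Cr^{-3/2}.
\end{equation}

\medskip
{\bf\noindent Step 1: the decision at time $1$ matters.} Let $\chi$ be the indicator of $\{|W_1|_1>\E|W_1|_1\}$. Then
\[
4s\ge\Cov(f(X_1),\chi)=\Cov(h_2(X_2),\chi).
\]
After centering and division by $\sqrt r$, the pair $(|W_1|_1,|W_2|_1)$ converges in law to a Gaussian pair. Its covariance is $\Cov(|W_1^1|,|W_2^1|)$, which is positive because $\E[\,|W_2^1|\mid W_1^1]$ is an increasing function of $|W_1^1|$. The function $\varphi$ is bounded, continuous, nondecreasing and not constant. With \eqref{eq:l1}, we conclude that $s\ge s_0$ for all large $r$, where $s_0>0$ is an absolute constant.

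\medskip
{\bf\noindent Step 2: a shallow tree cannot make it.} Fix a tree of depth $p$. Reveal $W_1'$, then follow the branch of $X_1$, revealing at each node the exact value of the form $\ip{\sigma}{W_1}$ that it uses. Let $\cH$ be the resulting $\sigma$-field, which determines the leaf. Let $Q$ be the orthogonal projection on the span of the vectors $\sigma$ used. It is $\cH$-measurable and has rank at most $p$.

By induction on the levels, a vector outside the span of the previous ones reveals one new standard Gaussian coordinate of $W_1$, and the orthogonal part remains standard Gaussian. Thus $\E|QW_1|^2\le p$ and, given $\cH$, $(I-Q)W_1$ is centered Gaussian with covariance $I-Q$. Take standard Gaussian vectors $G,G'$ in $\R^r$, independent of each other and of $\cH$. Given $\cH$, the vector $W_2$ has the law of $w+z$, where
\[
w=G+G',\qquad z=Q(W_1-G),\qquad\E|z|^2\le2p .
\]
Note that $w$ is independent of $\cH$. We have
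\[
\big|\,|w+z|_1-|w|_1\big|\le|\ip{\sign w}{z}|+2\sum_k|z_k|\ind{|w_k|\le|z_k|}.
\]
Since $z=Qz$ and $\E|Q\sign w|^2=\E\,\mathrm{tr}\,Q\le p$, the first term has expectation at most $\sqrt2\,p$. Given $\cH$ and $G$, the variable $w_k$ has a density bounded by $1/2$. So the second term has expectation at most $2\E|z|^2\le4p$. Therefore
\[
\E|\varphi(\zeta(w+z))-\varphi(\zeta(w))|\le12p/\sqrt r .
\]
With \eqref{eq:l1}, this shows that $\E[h_2(X_2)\mid\cH]$ is within $Cp/\sqrt r$ in $L^1$ of the constant $\E\varphi(\zeta(w))$. Conditioning on the leaf and centering, we get $\|\Pi f-\bar f\|_1\le Cp/\sqrt r$.

For $r=Kp^2$, Lemma~\ref{lem:lb} thus applies with $\epsilon=C/\sqrt K$, $s\ge s_0$ and $\|f-\bar f\|\le1$. If $K$ and then $p$ are large enough, both of its bounds are at least $s_0/2$.
\end{proof}

Suppose that Theorem~\ref{thm:main}(iii) held with an exponent $\gamma(d)$ and a constant independent of $d$, for some cutting rule. Theorem~\ref{thm:lb2} would give $p^{\gamma(d)}\le C$ for $d=2^{Kp^2}$, that is $\gamma(d)\le C/\log\log d$ along this sequence. The order of the exponent is therefore optimal.

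\section{Conclusion}

The cells of a tree need not be small for the LS algorithm to converge. It is enough that they determine a few additive statistics of the assets, and a number of cuts unrelated to $d$ achieves this. For baskets, and for general payoffs under factor or totally positive correlations, a given accuracy is reached with a depth independent of $d$ and a number of paths logarithmic in $d$. Under arbitrary correlations, the call on the maximum requires a growing depth, but a power of $\log d$ suffices.

These results concern the dependence on $d$ and $p$ for fixed exercise dates. Our constants grow at least exponentially with $N$, and the exponents $c$, especially that of Theorem~\ref{thm:greedy}, are too small to guide the choice of a depth in practice. We do not know whether purely greedy cuts attain the exponent $1/2$ for baskets, nor whether a depth $C(\epsilon)\log d$ always suffices when the directions are chosen adaptively.

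\begin{thebibliography}{99}

\bibitem[Austin(2016)]{austin}
T.~Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.}, 211:221--238, 2016.

\bibitem[Blanc et~al.(2020)]{blt}
G.~Blanc, J.~Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. arXiv:2006.00743, 2020.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Breiman(2001)]{breiman}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Carriere(1996)]{carriere}
J.~F. Carriere. Valuation of the early-exercise price for options using simulations and nonparametric regression. \emph{Insurance Math. Econom.}, 19:19--30, 1996.

\bibitem[Chi et~al.(2022)]{chi}
C.-M. Chi, P.~Vossler, Y.~Fan, and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.}, 50:3415--3438, 2022.

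\bibitem[Ciocan and Mi\v{s}i\'c(2022)]{ciocan}
D.~F. Ciocan and V.~V. Mi\v{s}i\'c. Interpretable optimal stopping. \emph{Management Science}, 68:1616--1638, 2022.

\bibitem[Cl\'ement et~al.(2002)]{clp}
E.~Cl\'ement, D.~Lamberton, and P.~Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance Stoch.}, 6:449--471, 2002.

\bibitem[De et~al.(2024)]{dnos}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem[Egloff(2005)]{egloff}
D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.}, 15:1396--1432, 2005.

\bibitem[El~Alaoui and Montanari(2022)]{eam}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68:7423--7426, 2022.

\bibitem[Eldan(2020)]{eldan}
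R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176:737--755, 2020.

\bibitem[El~Filali Ech-Chafiq et~al.(2022)]{ehl}
Z.~El~Filali Ech-Chafiq, P.~Henry-Labord\`ere, and J.~Lelong. Pricing Bermudan options using regression trees/random forests. arXiv:2201.02587, 2022.

\bibitem[Friedgut(1998)]{friedgut}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35, 1998.

\bibitem[Goldberg and Chen(2018)]{goldberg}
D.~A. Goldberg and Y.~Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

\bibitem[Gonon(2024)]{gonon}
L.~Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance Stoch.}, 28, 2024. arXiv:2210.10443.

\bibitem[Karlin and Rinott(1980)]{karlin}
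S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem[Klusowski and Tian(2024)]{kt}
J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 119, 2024. arXiv:2104.13881.

\bibitem[Longstaff and Schwartz(2001)]{ls}
F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14:113--147, 2001.

\bibitem[Montanari(2008)]{montanari}
A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.}, 19:385--403, 2008.

\bibitem[Nadimpalli(2026)]{nadimpalli}
S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

\bibitem[Newman(1980)]{newman}
C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, 74:119--128, 1980.

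\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[O'Donnell and Servedio(2007)]{os}
R.~O'Donnell and R.~A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37:827--844, 2007.

\bibitem[Raghavendra and Tan(2012)]{rt}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem[Scornet et~al.(2015)]{sbv}
E.~Scornet, G.~Biau, and J.-P. Vert. Consistency of random forests. \emph{Ann. Statist.}, 43:1716--1741, 2015.

\bibitem[Tsitsiklis and Van~Roy(2001)]{tvr}
J.~N. Tsitsiklis and B.~Van~Roy. Regression methods for pricing complex American-style options. \emph{IEEE Trans. Neural Netw.}, 12:694--703, 2001.

\bibitem[Zanger(2013)]{zanger}
D.~Z. Zanger. Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance Stoch.}, 17:503--534, 2013.

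\end{thebibliography}

\end{document}
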